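# Certifying or Testing the Second Order Condition Is as Hard as Matrix Multiplication in Exact Real Arithmetic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper proves two worst case lower bounds on the cost of the second order optimality condition. The model is unit cost real arithmetic with square roots and comparisons, and $\omega$ is the exponent of matrix multiplication.

The first bound concerns certificates. A deterministic procedure that verifies the definiteness of every positive definite matrix of order $n$ needs $\Omega(n^\omega)$ operations, whatever auxiliary data it is handed. The same is true of nonsingularity. A cheaper procedure that handled only condition numbers with polynomially many digits would still yield a correspondingly cheap approximate formula for matrix multiplication.

The second bound concerns randomized tests whose expected cost is bounded independently of conditioning. These also need $\Omega(n^\omega)$ operations, even if any linear system can be solved at the cost of writing it down.

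Among algorithms whose cost is bounded in terms of $n$ alone, we deduce that $\omega$ is the exact exponent for computing a trust region step with sufficient negative curvature decrease. We also deduce that nested dissection with fast multiplication has the optimal exponent for testing definiteness on nine point grids. The bounds exceed the input size only if $\omega>2$, and the hard matrices are very ill conditioned.

## 1. Introduction

We consider the linear algebra that is needed to obtain second order guarantees for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Shultz, Schnabel and Byrd [1982] reduced the convergence theory of trust region algorithms for (1.1) to three conditions on the step. One of them requires the step to exploit negative curvature whenever the Hessian has any. Their implementation combines the Lanczos process with attempted Cholesky factorizations. It can sometimes avoid factoring an indefinite Hessian, but it always factors a positive definite one. We ask whether work of this order is necessary.

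Three ways around the factorization suggest themselves.

- The method could carry information, such as approximate factors or eigenvectors, that only has to be checked.
- It could use random starting vectors.
- It could call a linear solver that is much faster than elimination.

The first part of the paper rules out the first route for deterministic checks. Indefiniteness, singularity and the Newton equations all have certificates that can be checked in $O(n^2)$ operations. Positive definiteness has no certificate that is cheaper to check than a matrix product, and neither does nonsingularity. The second part rules out the other two routes, even in combination, when the cost must be bounded independently of conditioning.

Certificates and randomness together do suffice. A claimed factorization $B=CC^T$ can be tested on a random vector in $O(n^2)$ operations; see Freivalds [1979] and Kaltofen, Nehring and Saunders [2011].

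Lower bounds for eigenvalue problems are known when the matrix is accessible only through products with vectors; see Braverman, Hazan, Simchowitz and Woodworth [2020]. For programs that can read the entries, Baur and Strassen [1983] showed that the determinant is as hard as matrix multiplication. Bürgisser, Karpinski and Lickteig [1991] did the same for diagonalizing a quadratic form. Lickteig [1990] and Bürgisser, Karpinski and Lickteig [1993] related algebraic membership tests to border rank.

The closest results are those of Andrews [2022] and Chen [2026]. Building on Andrews and Forbes [2022], Andrews showed that every nonzero polynomial vanishing on the singular matrices is as hard as matrix multiplication. Chen showed that deterministic verification of a real matrix product has exponent $\omega$. The plainest case of our problem, a deterministic rational test with no auxiliary data, is within reach of these results, and we do not regard it as our contribution.

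The settings treated here need different arguments. Eliminating auxiliary data may increase the cost exponentially. A linear solver produces the determinant as a denominator at cost $n^2$, and randomization makes product verification easy. We know of no earlier bound of order $n^\omega$ for definiteness in either of our settings.

Section 2 defines the model and states the main theorem. Sections 3 and 4 prove the two lower bounds. Section 5 applies them to trust region steps and sparse Hessians, and Section 6 gives a step that attains the bound.

Our notation is as follows.

$\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

$\lambda_1(B)\le\dots\le\lambda_n(B)$ are the eigenvalues of the symmetric matrix $B$.

$B\succ0$ and $B\succeq0$ mean that $B$ is positive definite and positive semidefinite, respectively.

$\omega$ is the exponent of matrix multiplication. It satisfies $2\le\omega<2.372$ (Alman et al. [2025]), and a recent preprint (OpenAI [2026]) claims $\omega\le 9/4$.

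## 2. The Cost of the Second Order Condition

A *program* is an algebraic computation tree in the sense of Ben-Or [1983]. Each instruction performs one of $+,-,\times,/,\sqrt{\ }$, or branches three ways on the sign of a number. Operands are inputs, earlier results or arbitrary real constants. Each instruction costs one unit. We assume that a program never divides by zero or takes the root of a negative number. We extend this model in two ways.

A *checker* is a program whose input is a symmetric matrix $B$ together with a real vector of any length, called the *hint*. It *accepts $B$ at cost $s$* if, for some hint, it answers "yes" within $s$ instructions. Nothing is charged for finding the hint.

A *randomized program with a solver* is a probability distribution on programs, with measurable dependence on the random choice. These programs have one additional instruction. It takes a square linear system of any order, whose matrix is given as a list of operands and their positions, all other entries being zero. It reports whether the matrix is singular, and if not it returns the solution. Its cost is the length of the list, so a dense solve of order $n$ costs $n^2$.

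For a step $p$ with $\|p\|\le\Delta$, let $pred=-g^Tp-\frac12p^TBp$. The conditions of Shultz, Schnabel and Byrd are the following, where $c_1,c_2,\sigma_1$ are positive constants.

**Condition #1.** $pred\ge c_1\|g\|\min(\Delta,\sigma_1\|g\|/\|B\|)$.

**Condition #2.** $pred\ge -c_2\lambda_1(B)\Delta^2$.

**Condition #3.** If $B\succ0$ and $\|B^{-1}g\|\le\Delta$, then $p=-B^{-1}g$.

Let $U,V,W$ be $r\times r$ matrices of variables. The *rank* of a trilinear form in $U,V,W$ is the least number of products $\ell(U)\ell'(V)\ell''(W)$ of linear forms that sum to it. Let $R_\delta(r)$ be the least rank of a real trilinear form whose coefficients differ by at most $\delta$ from those of $\operatorname{tr}(UVW)$. Equivalently, $R_\delta(r)$ is the number of products needed by a bilinear formula for matrix multiplication with coefficient errors at most $\delta$.

The supremum over $\delta>0$ is the real border rank. By the theorem of Bini [1980] (see Bürgisser, Clausen and Shokrollahi [1997], Chapters 15 and 20),

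$$\sup_{\delta>0}R_\delta(r)\ge r^\omega. \tag{2.1}$$

**Theorem 2.2.** Let $n\ge9$.

**I.** Suppose that a checker accepts only positive semidefinite matrices, or that it accepts only nonsingular matrices. If it accepts at cost $s$ every positive definite matrix of order $n$ with condition number at most $\kappa$, then

$$12s\ge R_\delta(\lfloor n/3\rfloor),\qquad \delta=2^{50(s+n^2)}/\kappa .$$

If it accepts every positive definite matrix of order $n$ at cost $s$, then $s\ge\lfloor n/3\rfloor^\omega/12$.

**II.** Suppose that a randomized program with a solver receives $\epsilon>0$ and a symmetric $B$ of order $n$ with $\epsilon\le|\lambda_i(B)|\le1$ for all $i$. Suppose that on every such input it decides whether $B\succ0$, with error probability at most $1/3$ and expected cost at most $s$. Then $s\ge(n/9-1)^\omega/12$.

**III.** For every $\beta>\omega$, a deterministic program without hints or a solver can decide whether $B\succ0$, and compute a step satisfying Conditions #1, #2 and #3, in $O(n^\beta)$ operations on all inputs. The constants are $c_1=1/2$, $\sigma_1=1$ and $c_2=1/4$.

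In I, the choice $\log_2\kappa=51(s+n^2)$ already gives $\delta\le2^{-n^2}$. Large condition numbers cannot be avoided in this model. A tree can determine the entries of $B/\operatorname{tr}B$ to accuracy $1/(4n^2\kappa)$ in $O(n^2\log(n\kappa))$ instructions, and then read off a valid answer from the leaf that it has reached.

Both lower bounds extract a trilinear form from a Taylor expansion, an idea that goes back to Strassen [1973]. The *trilinear part* of a polynomial consists of its terms of degree one in each of $U$, $V$ and $W$.

**Lemma 2.3.** Over any field, the trilinear part of a sum of $k$ products of three linear forms has rank at most $6k$.

Proof: Split each factor into its $U$, $V$ and $W$ parts. Six of the resulting terms in each product are trilinear. ∎

## 3. A Lower Bound for Certificates

The plan is to minimize a linear function over all matrices that one run of the checker can accept, together with their hints. The optimal value is close to a cubic polynomial that contains $\operatorname{tr}(UVW)$. It is also close to a critical value of a simple penalty function, and third derivatives of such critical values have low rank.

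We first need a way to pass from closeness of values to closeness of derivatives. Estimates of this kind are familiar from Yomdin and Comte [2004]. Let $\psi$ be analytic on an open set $\mathcal U\subset\mathbb R^N$, which need not be connected. We say that $\psi$ has *degree at most $d$* if $P(X,\psi(X))=0$ on $\mathcal U$ for some nonzero real polynomial $P(X,y)$ of total degree at most $d$.

**Lemma 3.1.** Let $\mathcal U\subset[0,1]^N$ be open, with measure at least $\mu>0$. Suppose that $\psi$ has degree at most $d$ and that $|\psi|\le\epsilon$ on $\mathcal U$. Then at some point of $\mathcal U$ all third partial derivatives of $\psi$ are at most $2^{13}N^6d^7\epsilon/\mu^3$ in absolute value.

Proof: We first show that $\partial_j\psi$ has degree at most $2d^2$. We may take $P$ squarefree, and its degree $e$ in $y$ is positive. Form the Sylvester resultant in $y$ of $P$ and $\partial_jP+y'\partial_yP$, regarding both as having degree $e$. This is a polynomial in $(X,y')$ of degree at most $2d^2$. It is nonzero, because $\partial_yP$ does not vanish at any root of $P$ in the algebraic closure of $\mathbb R(X)$. It vanishes at $y'=\partial_j\psi(X)$, where the two polynomials have the common root $\psi(X)$.

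Next, for almost every pair consisting of a line parallel to the $j$-th axis and a value $y$, the restriction of $P(\cdot,y)$ to the line is nonzero. Hence $\psi$ takes that value at most $d$ times on the line. The one dimensional area formula and Fubini's theorem give

$$\int_{\mathcal U}|\partial_j\psi|\le2d\epsilon .$$

Now consider $k$ functions that satisfy the hypotheses. By Markov's inequality, the sum of the absolute values of their first partial derivatives is less than $4kNd\epsilon/\mu$ on an open subset of measure at least $\mu/2$. Apply this three times, with $(k,d,\mu)$ replaced in turn by

$$(1,d,\mu),\qquad(N,2d^2,\mu/2),\qquad(N^2,8d^4,\mu/4).$$

The product of the three factors is $2^{13}N^6d^7/\mu^3$. ∎

Part a) of the next lemma is a case of the "$2n+1$ rule" of perturbation theory.

**Lemma 3.2.** For $X\in\mathbb R^N$ and $x\in\mathbb R^m$, let

$$\Lambda(X,x)=\Lambda_0(X,x)+K\sum_{i=1}^kq_i(x)^2 .$$

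Here $\Lambda_0$ is a polynomial of degree at most two, and each $q_i$ is a product of two linear forms plus an affine function. Let $x(X)$ be analytic on an open set $\mathcal U$, and suppose it is a nondegenerate critical point of $\Lambda(X,\cdot)$ for each $X\in\mathcal U$. Put $\phi(X)=\Lambda(X,x(X))$. Then:

a) at each point of $\mathcal U$, the cubic Taylor term of $\phi$ is a sum of $k$ products of three linear forms;

b) for each cubic polynomial $\phi_0$, the function $\phi-\phi_0$ has degree at most $4\cdot3^m$.

Proof: The point $x(X)+x'(X)h$ lies within $O(\|h\|^2)$ of the critical point $x(X+h)$. Therefore

$$\phi(X+h)=\Lambda\big(X+h,\ x(X)+x'(X)h\big)+O(\|h\|^4).$$

On the right, $\Lambda_0$ has no cubic term in $h$. The cubic term of $q_i^2$ is twice the linear term of $q_i$ times its quadratic term, and the quadratic term is a product of two linear forms. This proves a).

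For b), consider the complex variety defined by $\nabla_x\Lambda=0$ and $y=\Lambda-\phi_0$. By nondegeneracy, each point $(X,x(X),\phi(X)-\phi_0(X))$ lies on a component of dimension $N$ whose projection to the $X$ coordinates is dominant. The degrees of all components sum to at most $4\cdot3^m$, and linear projection does not increase degree (Heintz [1983]). Projecting these components to the coordinates $(X,y)$ gives a hypersurface of degree at most $4\cdot3^m$. The real or the imaginary part of its equation is the required polynomial. ∎

**Proof of I:** We may assume $\kappa\ge n^4$, since otherwise $\delta>1$ and the claim is trivial. Put

$$r=\lfloor n/3\rfloor,\qquad N=3r^2,\qquad\theta=n^4/\kappa,\qquad\epsilon=n^2\theta .$$

*The test matrices.* For $X=(U,V,W)\in[0,1]^N$, let $F$ be the $r\times2r$ matrix $[\,U^T\ \ V\,]$, extended by zero rows to have $n-2r$ rows. Define

$$Y=\begin{pmatrix}rI&W^T\\W&rI\end{pmatrix},\qquad B(X)=\begin{pmatrix}I&F\\F^T&F^TF+\theta I\end{pmatrix},$$

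$$\phi_0(X)=\operatorname{tr}(YF^TF)=r\|U\|_F^2+r\|V\|_F^2+2\operatorname{tr}(UVW).$$

Since $\|W\|\le r$, we have $Y\succeq0$. Taking a Schur complement therefore shows that, for a symmetric matrix $A$ partitioned like $B(X)$,

$$A\succeq0,\quad A_{11}=I,\quad A_{12}=F\quad\Longrightarrow\quad\operatorname{tr}(YA_{22})\ge\phi_0(X). \tag{3.3}$$

For $A=B(X)$ the trace equals $\phi_0(X)+2r^2\theta\le\phi_0(X)+\epsilon/4$.

Also $B(X)=C^T\operatorname{diag}(I,\theta I)\,C$ with $C=\begin{pmatrix}I&F\\0&I\end{pmatrix}$, and $\|C^{\pm1}\|\le1+\sqrt2\,r\le n$. Thus $B(X)$ is positive definite with condition number at most $\kappa$, and it is accepted at cost $s$.

*One accepting path.* The tree has at most $3^s$ accepting paths of length at most $s$. We describe each of them by equations. The unknowns are the entries of the input matrix $A$, the at most $2s$ hint entries that the path reads, and at most two new unknowns for each instruction. With $y',y''$ as operands, the equations are:

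| Instruction or outcome | Equations |
|---|---|
| $y=y'\pm y''$, or the outcome $y'=0$ | the same linear equation |
| $y=y'y''$ | the same equation |
| $y=y'/y''$ | $uy''=1,\quad y=uy'$ |
| $y=\sqrt{y'}$ | $y=u^2,\quad y^2=y'$ |
| the outcome $\pm y'>0$ | $v=u^2,\quad vy'=\pm1$ |

This gives a system $q_i(x)=0$ in $m\le n^2+4s$ unknowns. At most $2s$ of its equations are nonlinear, and these have the form required in Lemma 3.2. A matrix $A$ extends to a real solution exactly when some hint leads it along the path.

Consequently there are a path and a number $\rho>0$ with the following property. The set $\mathcal X$ of all $X\in[0,1]^N$ for which the system has a solution with $A=B(X)$ and $\|x\|\le\rho$ has measure at least $\mu=3^{-s}/2$. This set is compact.

Let $Z$ be the real solution set of this system, and let $Z_+$ be the closed subset on which $A\succeq0$. The set $Z\setminus Z_+$ is also closed. Under the first hypothesis on the checker it is empty, and under the second it is the part of $Z$ on which $\lambda_1(A)\le0$. Choose an open set $O\supset Z_+$ whose closure $\bar O$ does not meet $Z\setminus Z_+$.

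*The penalty function.* Define

$$\Pi(X,x)=\sum_iq_i(x)^2+\|A_{11}-I\|_F^2+\|A_{12}-F\|_F^2,$$

$$\Lambda(X,x)=\operatorname{tr}(YA_{22})+\frac{\epsilon}{4\rho^2}\|x\|^2+b^Tx+K\,\Pi(X,x),\qquad\|b\|\le1/K .$$

This function is coercive in $x$, so it attains its minimum on $\bar O$. We claim that the following holds for all large $K$, all admissible $b$ and all $X\in\mathcal X$: every minimizer on $\bar O$ lies in $O$, and the minimum differs from $\phi_0(X)$ by less than $\epsilon$.

If not, take counterexamples with $K\to\infty$, data $b_K$ and $X_K$, and minimizers $x_K$. The definition of $\mathcal X$ shows that the minimum is at most $\phi_0(X_K)+\epsilon/2+\rho/K$. The first three terms of $\Lambda$ are uniformly coercive, so $x_K$ and $K\Pi(X_K,x_K)$ are bounded. Pass to a subsequence along which $(X_K,x_K)\to(X,x)$.

Then $\Pi(X,x)=0$, so $x\in Z\cap\bar O=Z_+\subset O$. Hence $x_K\in O$ eventually. By (3.3), the lower limit of $\Lambda(X_K,x_K)-\phi_0(X_K)$ is nonnegative, while its upper limit is at most $\epsilon/2$. This contradiction proves the claim.

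Fix such a $K$. For each $X$, Sard's theorem applied to the gradient in $x$ shows that almost every $b$ makes all critical points of $\Lambda(X,\cdot)$ nondegenerate. By Fubini's theorem we can fix one admissible $b$ that does so for almost every $X$.

*Comparison of third derivatives.* Consider the points $X\in(0,1)^N$ at which $\Lambda(X,\cdot)$ has a nondegenerate critical point with $|\Lambda-\phi_0|<\epsilon$. They form a set of measure at least $\mu$. By the implicit function theorem this set is open, and such a critical point can be chosen analytically near each of its points. After removing a null set, we may therefore write it as a countable disjoint union $\mathcal U$ of open dyadic cubes with an analytic choice $x(X)$ on each.

Let $\phi(X)=\Lambda(X,x(X))$. By Lemmas 3.2b) and 3.1, there is a point at which all third partial derivatives of $\phi-\phi_0$ are bounded in absolute value by

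$$2^{13}\,n^{12}\,(4\cdot3^{n^2+4s})^7\,(2\cdot3^s)^3\,\frac{n^6}{\kappa}\le\frac{2^{50(s+n^2)}}{\kappa}=\delta .$$

At that point, the trilinear part of the cubic Taylor term of $\phi$ has coefficients within $\delta$ of those of $2\operatorname{tr}(UVW)$. By Lemmas 3.2a) and 2.3 its rank is at most $12s$. Dividing by two gives $R_\delta(r)\le12s$.

The last assertion of I follows by letting $\kappa\to\infty$ and using (2.1). ∎

## 4. A Lower Bound for Randomized Programs With a Solver

We now hide one negative pivot among $n$ pivots of different orders of magnitude. A run can notice the sign of a pivot only if that pivot occurs in the leading term of a number that the run tests or takes the root of. We show that a run which notices many pivots contains a large matrix product. The scaling that isolates the pivots is that of Andrews and Forbes [2022] and Andrews [2022]. Here it is applied to all these numbers at once, and no divisibility by the determinant is used.

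Fix real numbers $0<w_1<\dots<w_{n+1}$ that are linearly independent over $\mathbb Q$. Let $L$ be unit lower triangular, with independent entries uniform on $[0,1]$ below the diagonal. Put

$$T=\operatorname{diag}(t_1,\dots,t_n),\qquad B_0=LTL^T,\qquad\epsilon=t_{n+1}.$$

Let $B_j$ be obtained from $B_0$ by replacing $t_j$ with $-t_j$. The real inputs are given by $t_i=\tau^{w_i}$. For all small $\tau>0$, uniformly in $L$, they satisfy the eigenvalue bounds in II. Only $B_0$ is positive definite.

To study the limit $\tau\to0$, let $\mathbb F$ be the field of Hahn series $\sum_ay_at^a$. The coefficients are real, the exponents $a\in\mathbb Q^{n+1}$ are ordered by $w^Ta$, and the supports are well ordered. A nonzero series $y$ has a least exponent $a(y)$, and its sign is that of the corresponding coefficient. We call $y$ *finite* if $y=0$ or $w^Ta(y)\ge0$, and *infinitesimal* if $y=0$ or $w^Ta(y)>0$. A Hahn field with real closed coefficient field and divisible exponent group is real closed (Alling [1987]).

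Thus a fixed program can be run over $\mathbb F$. We call this its *formal run*. By quantifier elimination, following a given finite path is equivalent to a Boolean combination of sign conditions on real polynomials in $t$. The sign of such a polynomial in $\mathbb F$ is its sign at $t_i=\tau^{w_i}$ for all small $\tau$. Hence the real run follows any finite initial part of the formal run once $\tau$ is small enough.

Fix a program and $L$, and suppose that the formal run on $(B_0,\epsilon)$ halts at cost $c$. Let $\mathcal Y$ be the set of nonzero operands of its sign tests and square roots, so that $|\mathcal Y|\le c$. Define

$$J=\{\,j\le n:\ a(y)_j\ne0\text{ for some }y\in\mathcal Y\,\}.$$

**Lemma 4.1.** If $j\in\{1,\dots,n\}\setminus J$, then the formal runs on $B_0$ and $B_j$ follow the same path.

Proof: Let $\mathbb F_j$ be the subfield of series in which all exponents of $t_j$ are integers. Multiplying the coefficient of $t^a$ by $(-1)^{a_j}$ defines an automorphism $\sigma$ of $\mathbb F_j$. It fixes $\mathbb R$ and $\epsilon$, and it maps $B_0$ to $B_j$. We show by induction that each value $y$ in the first run lies in $\mathbb F_j$, and that the corresponding value in the second run is $\sigma(y)$.

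Rational operations, solves and singularity reports are preserved by any field automorphism. If a nonzero $y$ is tested, then $a(y)_j=0$. So $\sigma$ preserves its leading term and its sign.

If the root of $y>0$ is taken, write $y=y_at^a(1+u)$ with $a_j=0$ and $u\in\mathbb F_j$ infinitesimal. The binomial series shows that

$$\sqrt y=\sqrt{y_a}\,t^{a/2}(1+u)^{1/2}\in\mathbb F_j .$$

Its image under $\sigma$ is positive and has square $\sigma(y)$. ∎

**Lemma 4.2.** Suppose that the subdiagonal entries of $L$ are algebraically independent over the field $k$ generated by the constants of the program. Then $\lfloor|J|/3\rfloor^\omega\le12c$.

Proof: Let $r=\lfloor|J|/3\rfloor$, and assume $r\ge1$. Choose sets $J_1,J_2,J_3\subset J$ of size $r$, each lying entirely below the next. Let $S$ be the symmetric matrix with blocks $U$, $V$, $W$ in positions $J_1\times J_2$, $J_2\times J_3$, $J_3\times J_1$, their transposes in the opposite positions, and zeros elsewhere.

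Factor $I+S=M\operatorname{diag}(d_1,\dots,d_n)M^T$ with $M$ unit lower triangular. The factors are formal power series in $U,V,W$ with rational coefficients. Put

$$\zeta_j=\log d_j,\qquad\Gamma=L\,(T^{1/2}MT^{-1/2}-I).$$

These series have no constant terms. The matrix $\Gamma$ is strictly lower triangular. All its coefficients are infinitesimal, because $(t_i/t_l)^{1/2}$ is infinitesimal for $i>l$. Moreover,

$$(L+\Gamma)\operatorname{diag}(t_je^{\zeta_j})(L+\Gamma)^T=B_0+LT^{1/2}ST^{1/2}L^T. \tag{4.3}$$

*Expanding the run.* Let $k'$ be the field of real numbers that are algebraic over $k(L)$. All values of the run lie in the real closed subfield $\mathbb F'\subset\mathbb F$ of series with coefficients in $k'$.

The derivations $\partial/\partial L_{il}$ of $k(L)$ over $k$ extend uniquely to $k'$, and they act on $\mathbb F'$ coefficientwise. They commute with each other and with the derivations $D_j=t_j\,\partial/\partial t_j$, $j\le n$. With multi-index notation, define

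$$\Theta(y)=\sum_{\nu,\nu'}\frac{\Gamma^\nu\zeta^{\nu'}}{\nu!\,\nu'!}\;\partial_L^\nu D^{\nu'}y .$$

By the Leibniz rule, $\Theta$ is a ring homomorphism from $\mathbb F'$ to the power series in $U,V,W$ over $\mathbb F$. It fixes $k$ and $\epsilon$, and the constant term of $\Theta(y)$ is $y$. It maps $B_0$ to the matrix (4.3), which is affine in $U,V,W$.

None of the derivations lowers the leading exponent of a series. Hence for $y\ne0$ each quotient $\partial_L^\nu D^{\nu'}y/y$ is finite. For $\nu=0$ it differs infinitesimally from $\prod_ja(y)_j^{\nu'_j}$. Since $\Gamma$ is infinitesimal, it follows that

$$\log\frac{\Theta(y)}{y}=\sum_{j\le n}a(y)_j\,\zeta_j+(\text{a series with infinitesimal coefficients}). \tag{4.4}$$

*The cubic terms have low rank.* Write $y^{(i)}$ for the homogeneous part of degree $i$ of $\Theta(y)$. The result $y$ of an instruction satisfies a linear equation, or one of

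$$y=y'y'',\qquad yy''=y',\qquad y^2=y',\qquad\sum_lA_{il}y_l=b_i .$$

The last of these describes a solve. A root of zero is regarded as the constant zero. In every case the Jacobian with respect to the new results is nonsingular.

These equations contain at most $c$ products in all. For each product $uv$, form $u^{(1)}v^{(1)}$, and list the results as $\pi_1,\dots,\pi_{c'}$ with $c'\le c$.

Apply $\Theta$ to the equations. Inputs and constants have no parts of degree two or three. Comparing terms of degree two shows, by induction along the run, that every $y^{(2)}$ is an $\mathbb F$-linear combination of the $\pi_i$. Comparing terms of degree three then shows that every $y^{(3)}$ has the form $\sum_i\pi_i\ell_i$ with linear forms $\ell_i$.

The cubic part of $\log(\Theta(y)/y)$ is

$$\frac{y^{(3)}}{y}-\frac{y^{(1)}y^{(2)}}{y^2}+\frac13\Big(\frac{y^{(1)}}{y}\Big)^3 .$$

So for any real numbers $\gamma_y$, the cubic part of $\sum_{y\in\mathcal Y}\gamma_y\log(\Theta(y)/y)$ is a sum of at most $2c$ products of three linear forms. By Lemma 2.3, its trilinear part has rank at most $12c$ over $\mathbb F$.

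*The cubic terms contain a matrix product.* By avoiding finitely many hyperplanes, choose the $\gamma_y$ so that $\alpha_j=\sum_y\gamma_ya(y)_j\ne0$ for every $j\in J$.

Let $S_j$ be the leading block of $S$ of order $j-1$, and let $\xi_j$ be the part of column $j$ above the diagonal. Then $d_j=1-\xi_j^T(I+S_j)^{-1}\xi_j$. The cubic part of $\zeta_j$ is therefore $\xi_j^TS_j\xi_j$. This equals $2(WUV)_{jj}$ for $j\in J_3$, and it vanishes otherwise.

By (4.4), our form of rank at most $12c$ differs infinitesimally from

$$2\sum_{j\in J_3}\alpha_j(WUV)_{jj}.$$

Rescaling the rows of $W$ turns this into $\operatorname{tr}(UVW)$. For each real $\delta>0$, the statement that some form of rank at most $12c$ lies within $\delta$ of $\operatorname{tr}(UVW)$ is thus true over $\mathbb F$. By Tarski's transfer principle it is true over $\mathbb R$. Now (2.1) gives the result. ∎

**Proof of II:** Choose the program and $L$ independently. A program has countably many constants, so the hypothesis of Lemma 4.2 holds almost surely.

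Let $c$ be the cost of the formal run on $B_0$, with $c=\infty$ if it does not halt. The real cost tends to $c$ as $\tau\to0$. Fatou's lemma gives $\mathbb Ec\le s$, and in particular $c$ is almost surely finite.

Let $E_j(\tau)$ be the indicator of an incorrect answer on the real input $B_j$. For small $\tau$, Lemma 4.1 shows that an error is made either on $B_0$ or on every $B_j$ with $j\notin J$. Together with Lemma 4.2 this gives

$$\liminf_{\tau\to0}\Big(E_0(\tau)+\frac1n\sum_{j=1}^nE_j(\tau)\Big)\ge1-\frac{|J|}{n}\ge1-\frac{3(12c)^{1/\omega}+3}{n}.$$

For small $\tau$ the expression in parentheses has expectation at most $2/3$. Fatou's lemma and Jensen's inequality now give $n/3\le3(12s)^{1/\omega}+3$, which is the claim. ∎

## 5. Some Consequences for Trust Region Algorithms

With a solver, Conditions #1 and #3 cost only $O(n^2)$. One takes the best step along $-g$, and replaces it by the Newton step if that exists, is feasible and is at least as good. Condition #2 is different.

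**Corollary 5.1.** Let $n\ge9$. Suppose that for every $(g,B,\Delta)$ with $g\ne0$, a randomized program with a solver returns, at expected cost at most $s$, a step that satisfies Condition #2 with probability at least $2/3$. The constant $c_2>0$ may depend on $n$. Then

$$s\ge(n/9-1)^\omega/12-3n^2 .$$

The same bound holds for steps that achieve a fixed positive fraction of the optimal model decrease.

Proof: Given an input $(B,\epsilon)$ as in II, compute a step $p$ for $\Delta=1$ and $g=\frac12c_2\epsilon\,e_1$, where $e_1$ is the first coordinate vector. Report that $B$ is not positive definite exactly when $p^TBp<0$. This adds at most $3n^2$ instructions.

If $B\succ0$, the answer is always correct. Otherwise, Condition #2 gives $pred\ge c_2\epsilon>\|g\|$, which forces $p^TBp<0$. So II applies. Finally, the optimal decrease is at least $-\frac12\lambda_1(B)\Delta^2$, so a fixed fraction of it implies Condition #2. ∎

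Together with III and the quadratic size of the input, this identifies $\omega$ as the exponent of Condition #2.

**Corollary 5.2.** Let $n\ge9$. Each of the following costs at least $\lfloor n/3\rfloor^\omega/12-2n$ operations in the worst case:

a) deterministically checking, with arbitrary hints, that a given step solves the trust region subproblem;

b) deterministically computing a lower bound on $\lambda_1(B)$ that is positive whenever $B\succ0$;

c) testing feasibility in any formulation with auxiliary variables, convex or not, whose feasible set projects onto the positive semidefinite cone.

Proof: For a), given a symmetric $A$, take $B=A-I$, $g=-Ae_1$, $\Delta=1$ and $p=e_1$. By Gay [1981] and Sorensen [1982], this step is optimal exactly when $(B+\alpha I)p=-g$ and $B+\alpha I\succeq0$ for some $\alpha\ge0$. The equation forces $\alpha=1$, so the step is optimal exactly when $A\succeq0$. For b), accept when the bound is positive. For c), use the auxiliary variables as the hint. In each case I applies. ∎

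Part b) bears on the use of the Lanczos process. A small residual cheaply proves that a Ritz value is close to some eigenvalue. Proving that no eigenvalue lies substantially below it is the expensive part.

The bounds also apply to sparse Hessians. A matrix of order $n=m^2$ has the *nine point pattern* if it couples only horizontal, vertical and diagonal neighbors in an $m\times m$ grid. Nested dissection with fast multiplication tests such a matrix for definiteness in $O(n^{\beta/2})$ operations for every $\beta>\omega$; see George [1973] and Lipton, Rose and Tarjan [1979]. Hoffman, Martin and Rose [1973] proved a lower bound of order $n^{3/2}$ for classical elimination under any ordering. The following bound is not restricted to elimination.

**Corollary 5.3.** Consider symmetric matrices of order $n$ with the nine point pattern. A checker that accepts exactly the positive definite ones has worst case cost at least $c\,n^{\omega/2}-Cn$, where $c$ and $C$ are positive absolute constants. The same holds for the expected cost of a randomized program with a solver that decides their definiteness with error probability at most $1/3$.

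Proof: Place $m$ labels in the first column of the grid. Pass from each column to the next by exchanging neighboring labels, alternately in rows $(1,2),(3,4),\dots$ and in rows $(2,3),(4,5),\dots$. This is the odd-even transposition network, in which $m$ rounds exchange every pair of labels exactly once. The labels therefore partition the grid into $m$ paths, and any two paths contain vertically adjacent nodes.

Let $v(i,i)$ be the first node of path $i$. For $i\ne j$, let $v(i,j)$ and $v(j,i)$ be adjacent nodes on paths $i$ and $j$. Given a symmetric matrix $B$ of order $m$, define

$$Q(u)=\sum_{i,j}B_{ij}\,u_{v(i,j)}u_{v(j,i)}+K\sum_{\text{path edges }vv'}(u_v-u_{v'})^2 .$$

The matrix of $Q$ has the nine point pattern and can be formed in $O(n)$ operations. If $u$ has the constant value $x_i$ on path $i$, then $Q(u)=x^TBx$. So $Q\succ0$ implies $B\succ0$.

Conversely, suppose $\epsilon I\preceq B\preceq I$. Write $u$ as such a vector plus a vector $z$ that vanishes at the first node of each path. There are positive constants $a_m,b_m$, depending only on $m$, such that

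$$Q(u)\ge\epsilon\|x\|^2-a_m\|x\|\|z\|-a_m\|z\|^2+Kb_m\|z\|^2 .$$

Hence $Q\succ0$ when $K=C_m/\epsilon$ for a suitable constant $C_m$. Use this $K$ and apply II in dimension $m$. For a checker, let $K$ be part of the hint and apply I; by scaling, every $B\succ0$ admits a suitable $K$. ∎

## 6. An Implementation That Attains the Bound

It remains to prove III. The only difficulty is to locate a negative $\lambda_1$ to relative accuracy in a number of operations that does not depend on its size.

For every $\beta>\omega$, products, inverses and characteristic polynomials cost $O(n^\beta)$; see Keller-Gehrig [1985] and Bürgisser, Clausen and Shokrollahi [1997], Chapter 16. A symmetric $B$ is positive definite, or positive semidefinite, exactly when all coefficients of $\det(xI+B)$ are positive, or nonnegative. So definiteness can be tested at the same cost.

**Algorithm 6.1**

1) If $B\succ0$ and $\|B^{-1}g\|\le\Delta$, return $-B^{-1}g$.

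2) Compute the best step $p^c$ along $-g$ within the trust region. If $B\succeq0$, return $p^c$.

3) Compute $\det(xI+B^2)=\sum_kh_kx^{n-k}$. Sort the numbers $2^i\sqrt{h_k/h_{k-1}}$ for $k\ge1$, $h_k>0$ and $|i|\le n+1$. By binary search, find the least of them, $\alpha$, for which $B+\alpha I\succ0$.

4) Let $\ell$ be the least power of two with $n(2/3)^{2\ell-1}<1/2$. Compute $G=(B+\alpha I)^{-\ell}$. Let $q$ be a column of $G$ that minimizes $q^TBq/\|q\|^2$.

5) Return the best of $p^c$ and $\pm\Delta q/\|q\|$.

**Proof of III:** The algorithm uses $O(\log n)$ matrix operations of the above kinds and $O(n^2\log n)$ further instructions. The logarithms are absorbed by starting from a slightly smaller $\beta$.

Condition #3 holds by step 1. Every returned step is at least as good as $p^c$, so Condition #1 holds by Lemma 4.3 of Shultz, Schnabel and Byrd [1982]. Condition #2 needs proof only when $\lambda_1=\lambda_1(B)<0$.

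Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $B^2$. Then

$$\mu_1\cdots\mu_k\le h_k\le2^n\mu_1\cdots\mu_k .$$

So $\sqrt{h_k/h_{k-1}}$ is within a factor $2^{n/2}$ of $\sqrt{\mu_k}$ whenever $\mu_k>0$. Since $|\lambda_1|$ is one of the numbers $\sqrt{\mu_k}$, step 3 finds $\alpha$ with $|\lambda_1|<\alpha\le2|\lambda_1|$.

Put $\rho_i=(\alpha+\lambda_1)/(\alpha+\lambda_i)$. If $\lambda_i>\lambda_1/2$, then $\rho_i\le2/3$ and

$$\rho_i(\lambda_i-\lambda_1/2)\le\alpha+\lambda_1\le|\lambda_1| .$$

The remaining eigenvalues contribute nonpositive terms to the sum below, and $\rho_1=1$. Therefore

$$(\alpha+\lambda_1)^{2\ell}\operatorname{tr}\big(G(B-\tfrac12\lambda_1I)G\big)=\sum_i\rho_i^{2\ell}(\lambda_i-\lambda_1/2)\le-\tfrac12|\lambda_1|+n(2/3)^{2\ell-1}|\lambda_1|<0 .$$

Hence $q^TBq\le\frac12\lambda_1\|q\|^2$. One of the steps $\pm\Delta q/\|q\|$ then gives $pred\ge-\frac14\lambda_1\Delta^2$. This completes the proof of Theorem 2.2. ∎

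These results concern the worst case cost of one step or one verification. They do not exclude spreading a factorization over many iterations. Nor do they exclude methods whose cost grows with the conditioning, such as the randomly started Lanczos method analyzed by Kuczyński and Woźniakowski [1992].
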